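\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\p}{\partial}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
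\newcommand{\PP}{\mathbb{P}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mr}{\mathsf{r}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\mpp}{\mathsf{p}}
\newcommand{\ms}{\mathsf{s}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Control of a fluid-solid system by a localized deformation]{Stabilization and null controllability of a linearized fluid-solid system, by a localized deformation of the self-propelled solid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the linearization at rest of the system which couples a viscous incompressible fluid with a homogeneous self-propelled solid, in dimension 2 or 3. The container and the solid are smooth and bounded, and the fluid domain is connected. Court proved that this system can be stabilized at any exponential rate by deforming the whole solid. We show that it is enough to deform it near an arbitrarily small open part of its boundary. Suppose first that the rest of the solid may move rigidly in the body frame. Then, for every density of the solid, the velocities can be brought exactly to zero in any time $T\le1$ at cost $e^{C/T}$, and a finite-rank feedback gives any decay rate $\lambda\ge1$ with constant $e^{C\sqrt\lambda}$. Both orders are sharp. Suppose next that the rest of the solid must stay fixed in the body frame. Then stabilization at any rate holds for all densities outside a countable set, and null controllability in any time holds for all densities outside a set of Hausdorff dimension zero.
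\end{abstract}

\maketitle

\section{Introduction}

A solid immersed in a viscous fluid can act on the flow by changing its shape. We ask how much of the solid has to be deformable in order to stop both the fluid and the solid.

Throughout the paper $d\in\{2,3\}$. The container $\cO$ and the solid at rest $\cS$ are bounded domains of $\R^d$ of class $C^\infty$, with $\overline{\cS}\subset\cO$. The fluid domain $\cF=\cO\setminus\overline{\cS}$ is assumed to be connected. The fluid has density $1$ and viscosity $\nu>0$. The solid has a constant density $\rho>0$, and its center of mass is the origin.

\subsection{Presentation of the model}
We use the model of \cite{SSTT,Court1}. The material point $y\in\cS$ is located at time $t$ at
\[
h(t)+\Theta(t)X^*(y,t).
\]
The center of mass $h$ and the rotation $\Theta$, whose angular velocity is $\omega$, are unknowns governed by Newton's laws. The deformation $X^*$, written in the body frame, is the control. The fluid solves the Navier--Stokes equations and adheres to the solid and to the container. The deformation has to preserve the volume of the solid and to carry no linear or angular momentum. These constraints express that the solid is self-propelled.

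\subsection{The linearized problem}
The linearization at rest, derived in \cite{Court1,Court2}, is
\begin{equation}\label{lin}
\left\{
\begin{aligned}
&\p_tu-\dv\sigma(u,p)=0,\quad \dv u=0&&\text{in }\cF,\\
&u=0&&\text{on }\p\cO,\\
&u=h'+\omega\wedge y+\zeta&&\text{on }\p\cS,\\
&Mh''=-\int_{\p\cS}\sigma(u,p)n,\qquad I_0\omega'=-\int_{\p\cS}y\wedge\sigma(u,p)n .
\end{aligned}\right.
\end{equation}
Here $\sigma(u,p)=2\nu D(u)-p\,\mathrm{Id}$, $D(u)=\frac12(\nabla u+\nabla u^T)$, and $n$ is the unit normal pointing out of $\cF$. The mass $M$ and the inertia matrix $I_0$ are proportional to $\rho$. The boundary control is $\zeta=\p_tX^*|_{\p\cS}$.

Let $\cR$ be the space of rigid velocity fields $y\mapsto k+r\wedge y$. The state of \eqref{lin} is $Y=(u,R)$, where $R=h'+\omega\wedge y\in\cR$, and $\|Y\|^2$ is twice the kinetic energy. The space $\bH$ of finite-energy initial data $Y_0$ and the notion of solution are given in Sections \ref{secdef} and \ref{secop}. If $\zeta(0)\ne0$, as may happen with a feedback, the initial condition is imposed on the projection of $Y$ onto $\bH$, like in the operator formulation of \cite{Court1}.

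For a nonempty relatively open set $\Gamma\subset\p\cS$, put
\[
\cZ=\Big\{\zeta\in H^{5/2}(\p\cS):\int_{\p\cS}\zeta\cdot n=0\Big\},\qquad
\cZ_\Gamma=\{\zeta\in\cZ:\zeta=0\text{ on }\p\cS\setminus\Gamma\}.
\]
We consider two spaces of controls. Let $\cU$ be any open neighborhood of $\overline\Gamma$ in $\R^d$. We show in Section \ref{secdefo} that:
\begin{itemize}
\item controls in $\cZ_\Gamma+\cR$ come from admissible deformations whose strain rate vanishes outside $\cU$;
\item controls in $\cZ_\Gamma$ come from admissible deformations which fix every point outside $\cU$.
\end{itemize}
In the first case the inert part of the solid can recoil rigidly in the body frame. In the second case it cannot.

\subsection{The main result and the strategy}
The main theorem of \cite{Court1} states that \eqref{lin} is stabilizable at any exponential rate by controls acting on the whole of $\p\cS$. It gives no bound on the constant in terms of the rate. Given a closed subspace $\cW\subset\cZ$ and $\beta\in(0,1)$, we consider two stronger properties. In both, $C$ does not depend on $T$, $\lambda$ or $Y_0$.

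\begin{itemize}
\item[$(\mathrm N_\beta)$] For all $T\in(0,1]$ and $Y_0\in\bH$ there is $\zeta\in H^1_0(0,T;\cW)$ such that
\[
Y(T)=0,\qquad\int_0^T\zeta\,dt=0,\qquad\|\zeta\|_{H^1(0,T;\cZ)}\le\exp\big(CT^{-\beta/(1-\beta)}\big)\|Y_0\|.
\]
\item[$(\mathrm S_\beta)$] For all $\lambda\ge1$ there is a bounded finite-rank operator $\mathcal K_\lambda:L^2(\cF)\times\cR\to\cW$ such that, for all $Y_0\in\bH$, the solution with $\zeta=\mathcal K_\lambda Y$ satisfies
\[
\|Y(t)\|\le e^{C\lambda^\beta}e^{-\lambda t}\|Y_0\|,\qquad t\ge0.
\]
\end{itemize}
The zero mean of $\zeta$ in $(\mathrm N_\beta)$ ensures that the solid has recovered its initial shape at time $T$.

\begin{theorem}\label{main}
Let $\cO$, $\cS$, $\cF$ be as above, and let $\Gamma$ be any nonempty relatively open subset of $\p\cS$.
\begin{enumerate}
\item[(i)] For every $\rho>0$, properties $(\mathrm N_{1/2})$ and $(\mathrm S_{1/2})$ hold with $\cW=\cZ_\Gamma+\cR$.
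\item[(ii)] There is a set $\cE\subset(0,\infty)$ of Hausdorff dimension zero, depending only on $\cO,\cS,\Gamma,\nu$, such that $(\mathrm N_{15/16})$ and $(\mathrm S_{15/16})$ hold with $\cW=\cZ_\Gamma$ for every $\rho\notin\cE$.
\item[(iii)] There is an at most countable set $\cE_0\subset\cE$ such that, for every $\rho\notin\cE_0$ and $\lambda\ge1$, a finite-rank feedback with values in $\cZ_\Gamma$ gives $\|Y(t)\|\le C_\lambda e^{-\lambda t}\|Y_0\|$. The set $\cE_0$ is empty if $\p\cS$ is connected and real-analytic. It is also empty if no nonempty open part of $\Gamma$ is real-analytic.
\item[(iv)] The orders in \textup{(i)} are sharp, even for controls acting on the whole of $\p\cS$. More precisely, for every $\rho>0$ there are $c>0$ and a smooth $Y_0\in\bH$ with $\|Y_0\|=1$ such that the following holds. For small $T$, any $\zeta\in H^1_0(0,T;\cZ)$ giving $Y(T)=0$ has norm at least $e^{c/T}$. For large $\lambda$, any $\zeta\in H^1_{\rm loc}([0,\infty);\cZ)$ gives $\sup_{t\ge0}e^{\lambda t}\|Y(t)\|\ge e^{c\sqrt\lambda}$.
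\end{enumerate}
\end{theorem}

Since $\cZ_\Gamma+\cR\subset\cZ$, part (i) contains the theorem of \cite{Court1}. We do not know whether $\cE$ and $\cE_0$ are always empty, and we do not claim that the exponent $15/16$ is optimal. All our results concern the linearized system.

The proof in \cite{Court1} does not extend to a patch. It uses that an unobserved adjoint state has zero stress on the whole of $\p\cS$, and hence exerts no force and no torque. If the stress vanishes only on $\Gamma$, the rigid velocity of the adjoint state remains unknown, and one faces an overdetermined problem of Schiffer type.

We work instead with the resolvent system, at a complex frequency $z$. The null controllability of the Stokes equations allows us to solve the fluid equations holomorphically in $z$. What remains of Newton's laws is an equation in the finite-dimensional space $\cR$,
\[
a(z)\xi+(b(z)-\rho z)R=g(z),
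\]
where $a$ and $b$ are entire and do not depend on $\rho$. Parts (i) and (iii) follow from the surjectivity of $a(0)$. For (ii) we must show that, for most $\rho$, the operators $a(z)$ and $b(z)-\rho z$ are never close to having a common cokernel. Counting zeros does not suffice, because $b$ may vary exponentially fast near a cluster of points where $a$ degenerates. The main new step, Proposition \ref{key}, overcomes this by using the self-adjointness of the Stokes operator. The corona theorem then solves the equation with bounds.

Let us place the theorem among earlier results. The nonlinear counterpart of \cite{Court1} is treated in \cite{Court2}, again with a deformation of the whole solid. For a rigid body, local null controllability by a force located in the fluid was proved in \cite{IT,BO,BG}, and in \cite{Djebour} with slip conditions. Feedback stabilization from the wall of the container was obtained in \cite{BT}. Controls supported on a part of the surface of a self-propelled body appear in \cite{HST1,HST2}, for steady motions. We know of no earlier null controllability or rapid stabilization result for \eqref{lin} with such controls.

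Our only input from the control theory of fluids is the cost estimate of Chaves-Silva and Lebeau \cite{CSL}. Xiang \cite{Xiang} used their spectral inequality to build interior feedbacks with constant $e^{C\sqrt\lambda}$ for the two-dimensional Navier--Stokes equations. We also borrow Fattorini's criterion \cite{Fattorini}, the iteration of Lebeau and Robbiano \cite{LR}, the Gramian feedback of Bass (see \cite{Urquiza}), and the use of the heat kernel for lower bounds (see \cite{Miller}).

\subsection{Plan}
Section \ref{secdef} contains the notation and two quoted theorems, and Section \ref{secop} the operator formulation. We solve the resolvent system in Section \ref{secres}. Theorem \ref{main} is deduced in Section \ref{secfeed}. The deformations are built in Section \ref{secdefo}, and Proposition \ref{key} is proved in Section \ref{seckey}.

\section{Definitions and notation}\label{secdef}

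Function spaces are complexified when necessary. The controls constructed in Section \ref{secfeed} are real for real data. We write $C,c$ for positive constants which do not depend on $\Lambda,\lambda,T,z$ or on the data. Powers of $\Lambda\ge1$ are absorbed in $e^{C\Lambda^\beta}$ without comment.

The space $\cR$ has dimension $m\in\{3,6\}$. We give it the inner product $(\cdot,\cdot)$ and the norm $|\cdot|$ of $L^2(\cS)$. Define $\ff(u,p)\in\cR$ by
\[
(\ff(u,p),Q)=\int_{\p\cS}\sigma(u,p)n\cdot\overline Q,\qquad Q\in\cR .
\]
It does not change when a constant is added to $p$. Newton's laws in \eqref{lin} read $\rho R'=-\ff(u,p)$. The space $\mathbb L=L^2(\cF)\times\cR$ carries the inner product
\[
\langle(u,R),(v,Q)\rangle=\int_\cF u\cdot\overline v+\rho(R,Q)
\]
and the associated norm $\|\cdot\|$. We set
\begin{align*}
\bH&=\{(u,R)\in\mathbb L:\ \dv u=0,\ u\cdot n=0\text{ on }\p\cO,\ u\cdot n=R\cdot n\text{ on }\p\cS\},\\
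\bV&=\{(u,R)\in\bH:\ u\in H^1(\cF),\ u=0\text{ on }\p\cO,\ u=R\text{ on }\p\cS\}.
\end{align*}
The initial data in \cite{Court1} are the elements of $\bV$. The following notion also comes from \cite{Court1}.

\begin{definition}\label{adm}
A deformation $X^*$ is \emph{admissible} for the rate $\lambda$ if
\[
e^{\lambda t}\p_tX^*\in L^2(0,\infty;H^3(\cS))\cap H^1(0,\infty;H^1(\cS))
\]
and if, for all $t\ge0$,
\[
\int_{\p\cS}\p_tX^*\cdot n=0,\qquad\int_\cS X^*=0,\qquad\int_\cS y\wedge\p_tX^*=0 .
\]
\end{definition}

We use the following two theorems.

\begin{theorem}[Chaves-Silva and Lebeau \cite{CSL}]\label{thCSL}
Let $\widetilde\cF$ be a smooth bounded connected open set, and let $\cO_0\subset\widetilde\cF$ be open and nonempty. For $\tau\in(0,1]$, every $v_0\in L^2(\widetilde\cF)$ with zero divergence and zero normal trace can be steered to $0$ at time $\tau$, for the Stokes system with no-slip condition, by a force $k\in L^2((0,\tau)\times\cO_0)$ with $\|k\|_{L^2}\le e^{C/\tau}\|v_0\|_{L^2}$.
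\end{theorem}

\begin{theorem}[Matrix corona theorem, see {\cite[Theorem 0.1]{TW}}]\label{thcor}
Let $F$ be holomorphic in a disc, with values in the bounded operators from a separable Hilbert space to $\C^m$. Assume that $\kappa^2\le FF^*\le1$, where $0<\kappa^2\le1/e$. For every bounded holomorphic function $g$ with values in $\C^m$, the equation $F\xi=g$ has a holomorphic solution with $\sup\|\xi\|\le C_m\kappa^{-m-2}\sup|g|$.
\end{theorem}

Pushing $\p\cS$ into $\cS$ by a small smooth bump supported in $\Gamma$, we fix a smooth bounded connected open set $\widetilde\cF\supset\cF$ and a ball $\cO_0$ such that
\[
\p\cF\setminus\Gamma\subset\p\widetilde\cF,\qquad\overline{\cO_0}\subset\widetilde\cF\setminus\overline\cF .
\]

\section{Operator formulation}\label{secop}

\subsection{Introduction of some operators}
Let $\PP$ be the orthogonal projection of $\mathbb L$ onto $\bH$. Its kernel consists of the pairs $(\nabla q,\rho^{-1}\ff(0,q))$ with $q\in H^1(\cF)$. The fluid-solid operator is
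\[
D(A)=\bV\cap(H^2(\cF)\times\cR),\qquad A(v,Q)=\PP\big(-\dv\sigma(v,q),\ \rho^{-1}\ff(v,q)\big),
\]
where the choice of $q\in H^1(\cF)$ is irrelevant. This is the operator of the form $2\nu\int_\cF|D(v)|^2$ on $\bV$. It is self-adjoint and positive definite, with compact resolvent \cite{Takahashi}. Its eigenvectors are smooth up to the boundary, by the regularity theory for the Stokes system.

Let $\bH_\Lambda$ be the span of the eigenvectors with eigenvalue at most $\Lambda$, and let $\Pi_\Lambda$ be the orthogonal projection of $\mathbb L$ onto $\bH_\Lambda$. By Korn's inequality,
\begin{equation}\label{bern}
\|f\|_{H^1(\cF)\times\cR}\le C\sqrt\Lambda\,\|f\|,\qquad f\in\bH_\Lambda,\ \Lambda\ge1 .
\end{equation}

For $g\in\cZ$, let $\cL g=(w,\pi)\in H^3(\cF)\times H^2(\cF)/\C$ solve the steady Stokes system with $w=g$ on $\p\cS$ and $w=0$ on $\p\cO$. For $g=Q\in\cR\setminus\{0\}$ we have $(\ff\cL Q,Q)=2\nu\int_\cF|D(w)|^2>0$. Hence for each $\zeta\in\cZ$ there is a unique $Q\in\cR$ with $\ff\cL(\zeta+Q)=0$. We set
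\[
\cD\zeta=(w,Q),\qquad\text{where }(w,\pi)=\cL(\zeta+Q).
\]
The operator $\cD$ is bounded from $\cZ$ to $H^3(\cF)\times\cR$.

\subsection{Abstract formulation of the control problem}
Let $Y_0\in\bH$ and $\zeta\in H^1_{\rm loc}([0,\infty);\cZ)$. The solution of \eqref{lin} is $Y=V+\cD\zeta$, where $V\in C([0,\infty);\bH)$ solves
\begin{equation}\label{abs}
V'+AV=-\PP\cD\zeta',\qquad V(0)=Y_0-\PP\cD\zeta(0).
\end{equation}
By maximal regularity and the description of $\ker\PP$, it satisfies \eqref{lin} for almost every $t>0$, with a suitable pressure. Moreover $\PP Y(0)=Y_0$. If $\zeta(0)=0$, then $Y(0)=Y_0$ and
\begin{equation}\label{apriori}
\sup_{[0,T]}\|Y\|\le\|Y_0\|+C\|\zeta\|_{H^1(0,T;\cZ)},\qquad T\le1 .
\end{equation}
If in addition $Y_0\in\bV$, then $u\in L^2(0,T;H^2(\cF))\cap H^1(0,T;L^2(\cF))$ and $R\in H^1(0,T;\cR)$.

Fix a closed subspace $\cW\subset\cZ$ of controls. The low frequencies solve
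\begin{equation}\label{low}
(\Pi_\Lambda Y)'+A\Pi_\Lambda Y=B_\Lambda\zeta,\qquad B_\Lambda=A\Pi_\Lambda\cD|_{\cW},\qquad\|B_\Lambda\|\le C\Lambda .
\end{equation}
For $z\in\C$ and $f=(f_1,f_2)\in H^1(\cF)\times\cR$, consider the resolvent system
\begin{equation}\label{res}
\left\{\begin{aligned}
&-zu-\dv\sigma(u,p)=f_1,\quad\dv u=0\quad\text{in }\cF,\\
&u=0\ \text{ on }\p\cO,\qquad u=R+\zeta\ \text{ on }\p\cS,\\
&-\rho zR+\ff(u,p)=\rho f_2,
\end{aligned}\right.
\end{equation}
with unknowns $(u,p)\in H^3(\cF)\times H^2(\cF)/\C$, $R\in\cR$ and $\zeta\in\cW$. If $Y=(u,R)$ solves it, then $Y-\cD\zeta\in D(A)$ and $A(Y-\cD\zeta)=\PP(f+zY)$. Therefore
\begin{equation}\label{reslow}
(A-z)\Pi_\Lambda Y=\Pi_\Lambda f+B_\Lambda\zeta .
\end{equation}

\begin{definition}
The space $\cW$ satisfies $(\mathrm H_\beta)$ if, for all $\Lambda\ge1$ and $f\in H^1(\cF)\times\cR$, system \eqref{res} has a solution for each $|z|<2\Lambda$, such that $z\mapsto\zeta(z)\in\cW$ is holomorphic and
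\[
\|\zeta(z)\|_{\cZ}\le e^{C\Lambda^\beta}\|f\|_{H^1(\cF)\times\cR}.
\]
\end{definition}

\section{Controllability of the resolvent system}\label{secres}

\subsection{Elimination of the fluid}
Nothing in this subsection depends on $\rho$. Let $\mathcal Y$ be the Hilbert space of pairs $x=(u,p)\in H^3(\cF)\times H^2(\cF)/\C$ with $\dv u=0$ in $\cF$ and $u=0$ on $\p\cO$. Put
\[
\tr x=u|_{\p\cS}\in\cZ,\qquad \cP(z)x=-zu-\dv\sigma(u,p),\qquad\cX=\{x\in\mathcal Y:\tr x\in\cZ_\Gamma\}.
\]

\begin{lemma}\label{uc}
Let $\mu\in\R$ and $(v,q)\in H^2(\cF)\times H^1(\cF)$. If $-\dv\sigma(v,q)=\mu v$ and $\dv v=0$ in $\cF$, and $v=\sigma(v,q)n=0$ on $\Gamma$, then $v=0$.
\end{lemma}

\begin{proof}
The extension of $(v,q)$ by zero solves the same equations in $\widetilde\cF$, in the sense of distributions. The pressure is harmonic and vanishes in $\cO_0$, so it is zero. Then $\nu\Delta v+\mu v=0$, so $v$ is analytic and is zero as well.
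\end{proof}

\begin{lemma}\label{rightinv}
For each $\Lambda\ge1$ there is an entire family of bounded operators $\cG(z):H^1(\cF)\to\cX$ such that $\cP(z)\cG(z)=\mathrm{Id}$ for all $z$, and $\|\cG(z)\|\le e^{C\sqrt\Lambda}$ for $|z|\le16\Lambda$.
\end{lemma}

\begin{proof}
Let $\widetilde A$ and $\widetilde\PP$ be the Stokes operator and the Leray projection in $\widetilde\cF$. Given $f_1\in H^1(\cF)$, let $\tilde f_1\in H^1(\widetilde\cF)$ be its image under a fixed extension operator. Apply Theorem \ref{thCSL} with $\tau=\Lambda^{-1/2}$ and $v_0=\widetilde\PP\tilde f_1$. Let $k$ be the control of minimal norm, which is linear in $f_1$, and let $v$ be the controlled velocity. The functions
\[
\hat v(z)=\int_0^\tau e^{zt}v(t)\,dt,\qquad\hat k(z)=\int_0^\tau e^{zt}k(t)\,dt
\]
are entire with values in $L^2$. They are bounded by $e^{C\sqrt\Lambda}\|f_1\|_{H^1}$ for $|z|\le16\Lambda$. Since $v(\tau)=0$,
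\[
\widetilde A\hat v=\widetilde\PP\big(z\hat v+\tilde f_1+1_{\cO_0}\hat k\big).
\]
So $\hat v$ and its pressure $\hat q$ are entire with values in $H^2(\widetilde\cF)\times H^1(\widetilde\cF)/\C$, with a bound of the same form. Now $z\hat v+\tilde f_1\in H^1(\widetilde\cF)$, and $\cO_0$ is at a positive distance from $\cF$. Local regularity up to the boundary gives the same conclusions in $H^3(\cF)\times H^2(\cF)/\C$. We take $\cG(z)f_1=(\hat v,\hat q)|_\cF$.
\end{proof}

The operator $\cN(z)=\mathrm{Id}-\cG(z)\cP(z)$ on $\mathcal Y$ is a projection onto $\ker\cP(z)$, and $\cN(z)x-x\in\cX$ for all $x$. We define the entire functions
\[
a(z)=\ff\,\cN(z)|_{\cX}:\cX\to\cR,\qquad b(z)=\ff\,\cN(z)\cL|_\cR:\cR\to\cR .
\]
Like $\cG$, they depend on $\Lambda$.

\begin{lemma}\label{ab}
There are $C>0$ and $z_*\in(0,1)$, independent of $\Lambda$, such that:
\begin{enumerate}
\item[(a)] $\|a(z)\|+\|b(z)\|\le e^{C\sqrt\Lambda}$ for $|z|\le16\Lambda$;
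\item[(b)] for $|z|\le z_*$, the operator $a(z)$ has a right inverse $J(z)$ of norm at most $C$;
\item[(c)] $|\im z|\,|b(z)^*Q|\le C\Lambda^3\big(|Q|+\|a(z)^*Q\|\big)$ for $|z|\le16\Lambda$ and $Q\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{rightinv}.

For (b), we first show that $\ff\cL$ maps $\cZ_\Gamma$ onto $\cR$. Let $Q$ be orthogonal to its range, and write $\cL Q=(w,\pi)$. By Green's formula, $\int_{\p\cS}g\cdot\overline{\sigma(w,\pi)n}=0$ for all $g\in\cZ_\Gamma$. Thus $\sigma(w,\pi)n=0$ on $\Gamma$, after a constant is added to $\pi$. Lemma \ref{uc}, applied to $(w-Q,\pi)$, gives $w=Q$. Since $w=0$ on $\p\cO$, we get $Q=0$.

For small $|z|$, the problem $\cP(z)x=0$, $\tr x=g$ has a unique solution $\cL_zg\in\mathcal Y$, and $\cL_z\to\cL$ in operator norm as $z\to0$. For $g\in\cZ_\Gamma$ we have $a(z)\cL_zg=\ff\cL_zg$. The right-hand side does not depend on $\Lambda$, and (b) follows.

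For (c), let $z$ be non-real and $Q'\in\cR$. Let $x=(v,q)$ solve
\[
\cP(z)x=-\cP(z)\cL Q',\qquad \dv v=0,\qquad v=0\text{ on }\p\cF .
\]
The right-hand side is $z$ times the velocity of $\cL Q'$. The Stokes operator in $\cF$ is self-adjoint, so $\|v\|_{L^2}\le C\Lambda|Q'|/|\im z|$. Two applications of Stokes regularity give $\|x\|_\cX\le C\Lambda^3|Q'|/|\im z|$. As $\cN(z)$ fixes $\cL Q'+x$, we have
\[
b(z)Q'=\ff(\cL Q'+x)-a(z)x .
\]
Take the inner product with $Q$, and then the supremum over $|Q'|=1$.
\end{proof}

Given $f=(f_1,f_2)$, we set $g(z)=\rho f_2-\ff\,\cG(z)f_1$. This function is entire, and it is bounded by $e^{C\sqrt\Lambda}\|f\|_{H^1\times\cR}$ for $|z|\le16\Lambda$.

\subsection{Controls which are rigid outside $\Gamma$}

\begin{proposition}\label{Hone}
For every $\rho>0$, the space $\cZ_\Gamma+\cR$ satisfies $(\mathrm H_{1/2})$.
\end{proposition}

\begin{proof}
Put
\[
(u,p)=\cG(z)f_1+\cN(z)J(0)g(z),\qquad R=\frac{a(z)J(0)-\mathrm{Id}}{\rho z}\,g(z),\qquad\zeta=\tr(u,p)-R .
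\]
Then $(u,p)\in\cX$, so $\zeta\in\cZ_\Gamma+\cR$, and \eqref{res} holds. The function $R$ is entire because $a(0)J(0)=\mathrm{Id}$. The required bound holds on the circle $|z|=2\Lambda$, hence inside it.
\end{proof}

\subsection{Controls supported in $\Gamma$}
For $\xi\in\cX$ and $R\in\cR$, put
\begin{equation}\label{ansatz}
(u,p)=\cG(z)f_1+\cN(z)(\xi+\cL R),\qquad\zeta=\tr(u,p)-R\in\cZ_\Gamma .
\end{equation}
These solve \eqref{res} as soon as
\begin{equation}\label{bezout}
F(z)(\xi,R):=a(z)\xi+(b(z)-\rho z)R=g(z).
\end{equation}
The next proposition will give a lower bound on $F(z)^*$ for most $\rho$. Its proof is deferred to Section \ref{seckey}.

\begin{proposition}\label{key}
There are absolute constants $L_*$ and $C_*$ with the following property. Let $L\ge L_*$, and put
\[
\delta=\exp(-L^{7/8}),\qquad\varepsilon=\exp(-C_*L^{15/8}).
\]
Let $1\le m\le6$ and let $\mathcal H$ be a Hilbert space. Let $\ma(z):\C^m\to\mathcal H$ and $\mb(z):\C^m\to\C^m$ be linear maps, holomorphic in $|z|<2$, such that for all $z$ and $Q$
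\begin{gather*}
\|\ma(z)\|\le e^L,\qquad\|\mb(z)\|\le e^L,\qquad\|\ma(0)Q\|\ge e^{-L}|Q|,\\
|\im z|\,|\mb(z)Q|\le\delta^{-1}\big(|Q|+\|\ma(z)Q\|\big).
\end{gather*}
Call $(z,w)\in\C^2$ \emph{critical} if $|z|\le1/4$, $|w|\le1/\delta$, and some unit vector $Q$ satisfies
\[
\|\ma(z)Q\|+|\mb(z)Q-wQ|\le\varepsilon .
\]
Then the critical pairs can be covered by at most $L^3$ sets of the form $\{|z-z_0|\le\delta,\ |w-w_0|\le\delta\}$.
\end{proposition}

\begin{proposition}\label{Htwo}
There is a set $\cE$ of Hausdorff dimension zero such that $\cZ_\Gamma$ satisfies $(\mathrm H_{15/16})$ for all $\rho\notin\cE$.
\end{proposition}

\begin{proof}
Let $L=C_0\sqrt\Lambda$, with $C_0$ large and fixed. By Lemma \ref{ab}, for large $\Lambda$ the holomorphic functions
\[
\ma(s)=a(8\Lambda\bar s)^*,\qquad\mb(s)=b(8\Lambda\bar s)^*,\qquad|s|<2,
\]
satisfy the assumptions of Proposition \ref{key}. Let $\cE_\Lambda$ be the set of $\rho\in(0,\Lambda]$ for which there are $|z|\le2\Lambda$ and a unit vector $Q$ with
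\[
\|a(z)^*Q\|+|b(z)^*Q-\rho\bar zQ|\le\varepsilon .
\]
For large $\Lambda$, the pair $(\bar z/(8\Lambda),\rho\bar z)$ is then critical, and $|z|\ge z_*$ by Lemma \ref{ab}(b). If $(z,\rho)$ and $(z',\rho')$ give pairs in the same set of the covering, then
\[
z_*|\rho-\rho'|\le|\rho\bar z-\rho'\bar z'|+\rho'|z-z'|\le2\delta+16\Lambda^2\delta .
\]
So $\cE_\Lambda$ is covered by $C\Lambda^{3/2}$ intervals of length $C\Lambda^2\exp(-c\Lambda^{7/16})$. It follows that
\[
\cE=\limsup_{j\to\infty}\cE_{2^j}
\]
has zero $s$-dimensional Hausdorff measure for every $s>0$.

Let $\rho\notin\cE$. For all large $\Lambda=2^j$ and $|z|\le2\Lambda$, we have $F(z)F(z)^*\ge\varepsilon^2/2$ and $\|F(z)\|\le4e^L$. Theorem \ref{thcor}, applied to $F/(4e^L)$, gives a holomorphic solution of \eqref{bezout} in $|z|<2\Lambda$. It is bounded by $\exp(C\Lambda^{15/16})\|f\|_{H^1\times\cR}$, and \eqref{ansatz} gives the required solution of \eqref{res}. For any other $\Lambda\ge1$, we restrict the solution obtained for the first sufficiently large $2^j\ge\Lambda$. This only changes $C$ by a factor depending on $\rho$.
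\end{proof}

\subsection{Unique continuation for the eigenvectors}
Let $\cE_0$ be the set of $\rho>0$ for which $A$ has an eigenvector $\phi\neq0$ with
\begin{equation}\label{invisible}
\langle\cD\zeta,\phi\rangle=0\quad\text{for all }\zeta\in\cZ_\Gamma .
\end{equation}

\begin{proposition}\label{fatt}
The set $\cE_0$ is at most countable and is contained in $\cE$. It is empty in the two cases listed in Theorem \ref{main}\textup{(iii)}.
\end{proposition}

\begin{proof}
Let $A\phi=\mu\phi$ and assume \eqref{invisible}. Then \eqref{res} has no solution for $z=\mu$, $f=\phi$ and $\cW=\cZ_\Gamma$. Indeed, the inner product of \eqref{reslow} with $\phi$, for $\Lambda\ge\mu$, would give $\|\phi\|^2=0$. Hence $\rho\notin\cE$ is impossible, by Proposition \ref{Htwo}.

Now use the functions $a,b$ built with $\Lambda=1$. By \eqref{ansatz} and \eqref{bezout}, $F(\mu)$ is not onto. So $\mu$ is a zero of the entire function $\det(a(z)J(0))$, and $\rho\mu$ is an eigenvalue of $b(\mu)$. This determinant equals $1$ at $z=0$, and $\mu>0$. This leaves countably many values of $\rho$.

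For the last assertion, write $\phi=(v,Q)$ and choose $q$ with
\[
-\dv\sigma(v,q)=\mu v,\qquad\ff(v,q)=\mu\rho Q .
\]
Green's formula gives $\mu\langle\cD\zeta,\phi\rangle=-\int_{\p\cS}\zeta\cdot\overline{\sigma(v,q)n}$. We may therefore assume that $(v,q)$ is real and that $\sigma(v,q)n=0$ on $\Gamma$. By Lemma \ref{uc}, it suffices to show that $Q=0$.

Suppose that $\p\cS$ is connected and analytic. A solution of an analytic elliptic boundary value problem is analytic up to the boundary \cite[Chapter 6]{Morrey}. So $\sigma(v,q)n$ is analytic on $\p\cS$, and it vanishes identically. Thus $\ff(v,q)=0$ and $Q=0$.

Suppose that no open part of $\Gamma$ is analytic. We use two results of \cite{KN}. Let $\psi$ be smooth up to a smooth hypersurface on which it vanishes. That hypersurface is analytic near a given point in each of the following cases.
\begin{itemize}
\item[(K1)] $\Delta\psi=0$, and $G(y,\nabla\psi)=0$ on the hypersurface, with $G$ analytic. At the point, $\p_n\psi\ne0$ and $n\cdot\nabla_\xi G(y,\xi)\neq0$ for $\xi=\nabla\psi$.
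\item[(K2)] $\Delta\psi=G(y,\psi)$ with $G$ analytic, and $\nabla\psi=0$ on the hypersurface. At the point, $G(y,0)\ne0$.
\end{itemize}
Put $w=v-Q$. Since $w=0$ on $\Gamma$ and $\dv w=0$, we have $\p_nw\cdot n=0$ and $\sigma(v,q)n=\nu\p_nw-qn$ on $\Gamma$. Hence $\nabla w=0$ and $q=0$ on $\Gamma$. It follows that $\p_j\p_kw=n_jn_k\Delta w$ on $\Gamma$, and $\nabla\dv w=0$ gives $\Delta w\cdot n=0$ there. The equation now yields
\[
\p_nq=\mu\,Q\cdot n\quad\text{on }\Gamma .
\]
If $Q\cdot n\ne0$ at some point of $\Gamma$, then (K1) applies to $\psi=q$ with $G=|\xi|^2-\mu Q(y)\cdot\xi$, a contradiction. So the harmonic function $q$ has zero Cauchy data on $\Gamma$, and $q=0$ in $\cF$. Then $\nu\Delta w=-\mu(w+Q)$. Applying (K2) to the components of $w$, we find $Q=0$ on $\Gamma$. A nonzero rigid field does not vanish on a hypersurface, so $Q=0$.
\end{proof}

\section{Null controllability, stabilization and feedback operator}\label{secfeed}

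\subsection{Observation of the low frequencies}

\begin{lemma}\label{obs}
Assume that $\cW$ satisfies $(\mathrm H_\beta)$. Let $\Lambda\ge1$ and $\tau=\Lambda^{\beta-1}$. Then
\[
\|f\|^2\le e^{C\Lambda^\beta}\int_{\tau/4}^{3\tau/4}\|B_\Lambda^*e^{tA}f\|^2\,dt,\qquad f\in\bH_\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\|f\|=1$, and let $\zeta(z)=\sum_k\zeta_kz^k$ be given by $(\mathrm H_\beta)$. By \eqref{bern} and Cauchy's estimates, $\|\zeta_k\|\le e^{C\Lambda^\beta}(2\Lambda)^{-k}$. If $A\phi=\mu\phi$ with $\mu\le\Lambda$, then \eqref{reslow} at $z=\mu$ gives $\langle f+B_\Lambda\zeta(\mu),\phi\rangle=0$. Therefore
\[
f=-\sum_{k\ge0}A^kB_\Lambda\zeta_k .
\]
The function $\psi(t)=B_\Lambda^*e^{tA}f$ is entire, and $\|\psi^{(k)}(t)\|\le C\Lambda^{k+1}e^{\Lambda|t|}$. Taking the inner product of the last identity with $f$, we get
\[
1\le e^{C\Lambda^\beta}\sum_{k\ge0}(2\Lambda)^{-k}\|\psi^{(k)}(0)\| .
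\]
Let $N=\lceil C_1\Lambda^\beta\rceil$, with $C_1\ge1$ so large that the terms with $k>N$ contribute at most $1/2$. For $k\le N$, Cauchy's estimates and $\Lambda\tau=\Lambda^\beta$ give
\[
\Lambda^{-k}\|\psi^{(k)}(0)\|\le(N\Lambda^{-\beta})^k\sup_{|t|\le\tau}\|\psi\|\le e^{C\Lambda^\beta}\sup_{|t|\le\tau}\|\psi\| .
\]
Hence $\sup_{|t|\le\tau}\|\psi\|\ge e^{-C\Lambda^\beta}$.

Apply the two-constants theorem to $\log\|\psi\|$ in the disc $|t|<2\tau$, slit along $I=[\tau/4,3\tau/4]$. On $|t|\le\tau$ the harmonic measure of $I$ has an absolute positive lower bound. On $|t|\le2\tau$ we have $\|\psi\|\le e^{C\Lambda^\beta}$. So $\sup_I\|\psi\|\ge e^{-C\Lambda^\beta}$. Since $\|\psi'\|\le e^{C\Lambda^\beta}$ on $I$ and $|I|\ge1/(2\Lambda)$, the integral of $\|\psi\|^2$ over $I$ has a lower bound of the same form.
\end{proof}

\subsection{Null controllability}

\begin{proposition}\label{null}
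If $\cW$ satisfies $(\mathrm H_\beta)$, then $(\mathrm N_\beta)$ holds.
\end{proposition}

\begin{proof}
Fix $\theta\in C_c^\infty(0,1)$ with $\theta\ge0$ and $\theta=1$ on $[1/4,3/4]$. For $\Lambda\ge1$ and $\tau=\Lambda^{\beta-1}$, define on $\bH_\Lambda$
\[
G=\int_0^\tau\theta(t/\tau)e^{tA}B_\Lambda B_\Lambda^*e^{tA}\,dt .
\]
By Lemma \ref{obs}, $\|G^{-1}\|\le e^{C\Lambda^\beta}$. By \eqref{low}, the control
\[
\zeta(t)=-\theta(t/\tau)B_\Lambda^*e^{tA}G^{-1}\Pi_\Lambda Y_0
\]
gives $\Pi_\Lambda Y(\tau)=0$. By \eqref{apriori} there is $C_2\ge1$ such that
\[
\|\zeta\|_{H^2(0,\tau;\cZ)}+\|Y(\tau)\|\le e^{C_2\Lambda^\beta}\|Y_0\| .
\]
We then take $\zeta=0$ during a time $3C_2\tau$. At the end of this stage, $\|Y\|\le e^{-2C_2\Lambda^\beta}\|Y_0\|$.

Perform these stages one after the other, with $\Lambda_j=2^j\Lambda_0$ for $j\ge0$. The total time is $C_3\Lambda_0^{\beta-1}$, with $C_3\ge1$. We choose $\Lambda_0\ge1$ so that it equals $T$. The control of stage $j+1$ has $H^2$ norm at most $\exp(-(2-2^\beta)C_2\Lambda_j^\beta)\|Y_0\|$, and these numbers are summable. We obtain a control in $H^2_0(0,T;\cW)$ which gives $Y(T)=0$. Its norm is at most
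\[
Ce^{C_2\Lambda_0^\beta}\|Y_0\|\le\exp\big(CT^{-\beta/(1-\beta)}\big)\|Y_0\| .
\]

It remains to impose the zero mean. Let $\xi\in H^2_0(0,T;\cW)$ be the control just built for the initial datum $-A^{-1}Y_0$, and let $V$ be the corresponding solution of \eqref{abs}. Since $V(0)\in D(A)$ and $\xi'\in H^1$, we have $V\in C^1([0,T];\bH)\cap C([0,T];D(A))$. The derivative $V'$ solves \eqref{abs} with $\zeta=\xi'$. The equation for $V$ gives $V'(0)=Y_0$ and $V'(T)=0$. So $\zeta=\xi'$ has all the required properties.
\end{proof}

\subsection{The feedback operator}

\begin{proposition}\label{feed}
If $\cW$ satisfies $(\mathrm H_\beta)$, then $(\mathrm S_\beta)$ holds. If $\cW=\cZ_\Gamma$ and $\rho\notin\cE_0$, the same conclusion holds with $e^{C\lambda^\beta}$ replaced by a constant $C_\lambda$. In both cases $e^{\lambda t}\zeta\in H^1(0,\infty;\cW)$.
\end{proposition}

\begin{proof}
Take $\Lambda=\lambda$ and define on $\bH_\lambda$
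\[
G_\lambda=\int_0^\infty e^{-4\lambda t}e^{tA}B_\lambda B_\lambda^*e^{tA}\,dt .
\]
Then $\|G_\lambda\|\le C\lambda$ and
\[
(A-2\lambda)G_\lambda+G_\lambda(A-2\lambda)=-B_\lambda B_\lambda^* .
\]
Under $(\mathrm H_\beta)$, Lemma \ref{obs} gives $\|G_\lambda^{-1}\|\le e^{C\lambda^\beta}$. In the second case $G_\lambda$ is still invertible. Indeed, if $G_\lambda f=0$, then $B_\lambda^*e^{tA}f$ vanishes identically. Each spectral component of $f$ then satisfies \eqref{invisible}, so it is zero.

Set $\mathcal K_\lambda=-B_\lambda^*G_\lambda^{-1}\Pi_\lambda$. Equation \eqref{low} becomes
\[
(\Pi_\lambda Y)'=G_\lambda(A-4\lambda)G_\lambda^{-1}\,\Pi_\lambda Y .
\]
This finite-dimensional equation determines $\zeta$, and then \eqref{abs} determines $Y$. With $K=e^{C\lambda^\beta}$, or $K=C_\lambda$ in the second case, we have
\[
\|\Pi_\lambda Y(t)\|+\|\zeta(t)\|_\cZ+\|\zeta'(t)\|_\cZ\le Ke^{-3\lambda t}\|Y_0\| .
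\]
For the high frequencies, \eqref{abs} gives
\[
\|(\mathrm{Id}-\Pi_\lambda)V(t)\|\le e^{-\lambda t}\|V(0)\|+C\int_0^te^{-\lambda(t-s)}\|\zeta'(s)\|_\cZ\,ds\le CKe^{-\lambda t}\|Y_0\| .
\]
We conclude by writing $Y=\Pi_\lambda Y+(\mathrm{Id}-\Pi_\lambda)V+(\mathrm{Id}-\Pi_\lambda)\cD\zeta$.
\end{proof}

\begin{remark}
The condition $\rho\notin\cE_0$ is also necessary for stabilization at every rate with controls in $\cZ_\Gamma$. If $A\phi=\mu\phi$ and \eqref{invisible} holds, then \eqref{low} gives $\langle Y(t),\phi\rangle=e^{-\mu t}\langle Y_0,\phi\rangle$ for every such control.
\end{remark}

\subsection{Proof of Theorem \ref{main}}
Parts (i) and (ii) follow from Propositions \ref{Hone}, \ref{Htwo}, \ref{null} and \ref{feed}. Part (iii) follows from Propositions \ref{fatt} and \ref{feed}.

For (iv), take $Y_0=(u_0,0)$ of norm one, with $u_0\in C_c^\infty(\cF)$ divergence free and $\varpi_0=\p_1u_{0,2}-\p_2u_{0,1}\not\equiv0$. Whatever the control, $\varpi=\p_1u_2-\p_2u_1$ solves the heat equation in $\cF$. Moreover $\varpi(0)=\varpi_0$, because $u(0)-u_0$ is a gradient.

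Let $\chi\in C_c^\infty(\cF)$ be equal to $1$ near the support of $u_0$. For $T\le1$, let $\eta(t)=e^{\nu(T-t)\Delta}\varpi_0$, where $e^{\nu t\Delta}$ is the heat semigroup of $\R^d$. Then
\[
\frac{d}{dt}\int_\cF\varpi\chi\eta=\nu\int_\cF\varpi\,(2\nabla\chi\cdot\nabla\eta+\eta\Delta\chi).
\]
By the Gaussian form of the kernel, the last factor has $H^1$ norm at most $Ce^{-c/T}$ for $0<t<T$. Also $\int\varpi_0\,e^{\nu T\Delta}\varpi_0\ge c>0$ for $T\le1$. Integrating in time and moving the curl onto the test functions, we obtain
\[
c\le C\|Y(T)\|+Ce^{-c/T}\sup_{[0,T]}\|Y\| .
\]
If $Y(T)=0$, this inequality and \eqref{apriori} give the first lower bound. If $\|Y(t)\|\le Ke^{-\lambda t}$ for all $t$, the choice $T=\lambda^{-1/2}$ gives $c\le CK(e^{-\sqrt\lambda}+e^{-c\sqrt\lambda})$, which is the second one. \qed

\section{Construction of a localized admissible deformation}\label{secdefo}

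\begin{proposition}
Let $\cU$ be an open neighborhood of $\overline\Gamma$. There is a bounded linear operator $\mathcal T:\cZ_\Gamma+\cR\to H^3(\cS)$ such that $\varphi=\mathcal T\zeta$ satisfies
\[
\varphi|_{\p\cS}=\zeta,\qquad\int_\cS\varphi=0,\qquad\int_\cS y\wedge\varphi=0,\qquad D(\varphi)=0\ \text{ in }\cS\setminus\cU .
\]
If $\zeta\in\cZ_\Gamma$, then $\varphi=0$ in $\cS\setminus\cU$.
\end{proposition}

\begin{proof}
Fix a complement $\cR'$ of $\cR\cap\cZ_\Gamma$ in $\cR$, and write $\zeta=g+Q$ with $g\in\cZ_\Gamma$ and $Q\in\cR'$. A right inverse of the trace, multiplied by a cutoff function, gives an extension $\tilde g\in H^3(\cS)$ of $g$ supported in $\cU$.

Fix a nonzero $\theta\in C_c^\infty(\cS\cap\cU)$ with $\theta\ge0$. The form $\int_\cS\theta\,Q_1\cdot\overline{Q_2}$ is positive definite on $\cR$. So there is a unique $Q_1\in\cR$ such that $\varphi=\tilde g+Q-\theta Q_1$ is orthogonal to $\cR$ in $L^2(\cS)$. This field has the stated properties.
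\end{proof}

Let $\zeta$ be one of the controls built in Section \ref{secfeed}, extended by zero after time $T$ if it is a null control. Then
\[
X^*(y,t)=y+\int_0^t(\mathcal T\zeta(s))(y)\,ds
\]
is admissible in the sense of Definition \ref{adm}. This holds for the rate $\lambda$ of the feedback, and for every rate in the case of a null control. The deformation is localized as announced in the introduction. For a null control, $X^*(\cdot,t)$ is the identity for all $t\ge T$.

\section{Proof of Proposition \ref{key}}\label{seckey}

We first recall a classical minimum modulus estimate.

\begin{lemma}\label{minmod}
Let $\psi$ be holomorphic in the unit disc, with $|\psi|\le1$ and $|\psi(0)|\ge e^{-K}$. Let $0<s\le1/4$ and $0<\kappa\le1$. The number $N$ of zeros of $\psi$ in $|z|\le2s$ is at most $K/\log(1/(2s))$. If $|z|\le s$ and $z$ is at distance at least $\kappa$ from these zeros, then
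\[
|\psi(z)|\ge e^{-3K}(\kappa/2)^N .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Blaschke product of these zeros. Then $|\psi/\mathcal B|\le1$, so $e^{-K}\le|\mathcal B(0)|\le(2s)^N$. The function $-\log|\psi/\mathcal B|$ is nonnegative and harmonic in $|z|<2s$, and it is at most $K$ at the origin. By Harnack's inequality it is at most $3K$ in $|z|\le s$. Finally $|\mathcal B(z)|\ge(\kappa/2)^N$.
\end{proof}

In what follows $L$ is larger than a suitable absolute constant. We put
\[
L_k=(260\,L^{1/8})^kL\quad(0\le k\le7),\qquad C_*=2\cdot260^7,
\]
so that $\varepsilon=e^{-2L_7}$.

\medskip\noindent\emph{Step 1. The observability matrix.}
Define $\mr(z):\C^m\to\mathcal H^m$ by
\[
\mr=\frac{e^{-L}}m\Big(\ma\,(e^{-L}\mb)^j\Big)_{0\le j\le m-1}.
\]
Then $\|\mr\|\le1$ and $\|\ma Q\|\le me^L\|\mr Q\|$. The assumptions and the Cayley--Hamilton theorem for the contraction $e^{-L}\mb$ give
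\begin{equation}\label{rprop}
\begin{gathered}
\|\mr(0)Q\|\ge e^{-3L}|Q|,\qquad\|\mr\mb Q\|\le e^{2L}\|\mr Q\|,\\
|\im z|\,|\mb Q|\le\delta^{-1}|Q|+e^{2L}\|\mr Q\| .
\end{gathered}
\end{equation}
Let $(z,w)$ be critical, with unit vector $Q$. Factoring $\mb^j-w^j$ by $\mb-w$, we get $\|\ma(e^{-L}\mb)^jQ\|\le(j+1)\varepsilon$. Hence
\begin{equation}\label{crit}
\|\mr(z)Q\|\le\varepsilon,\qquad|\mb(z)Q-wQ|\le\varepsilon .
\end{equation}

Let $\ms_k(z)$ be the product of the $k$ largest singular values of $\mr(z)$, with $\ms_0=1$ and $\ms_{m+1}=0$. A \emph{minor of order $k$} is a function
\[
\md(z)=\det\big(S_2^*\,\mr(z)\,S_1\big),
\]
where $S_1:\C^k\to\C^m$ and $S_2:\C^k\to\mathcal H^m$ are constant isometries. The minor of order $0$ is $1$. Minors are holomorphic, and $|\md|\le\ms_k\le1$. By the singular value decomposition, $|\md|=\ms_k$ can be achieved at any prescribed point.

\medskip\noindent\emph{Step 2. Localization in $z$.}
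By \eqref{rprop} there is a minor of order $m$ with $|\md(0)|\ge e^{-18L}$. Apply Lemma \ref{minmod} with $s=1/4$ and $\kappa=\delta^{20}$. This minor has at most $26L$ zeros in $|z|\le1/2$. If $|z|\le1/4$ and $z$ is at distance at least $\delta^{20}$ from them, then
\[
|\md(z)|\ge e^{-54L}(\delta^{20}/2)^{26L}>\varepsilon .
\]
At a critical pair, $|\md(z)|\le\ms_m(z)\le\varepsilon$ by \eqref{crit}. So $z$ lies within $\delta^{20}$ of one of these zeros.

Fix such a zero $z_0$. We will find at most $m(L+1)$ points $w_0$ such that every critical pair with $|z-z_0|\le\delta^{20}$ satisfies $|w-w_0|\le\delta$ for one of them. Since $26Lm(L+1)\le L^3$, this will prove the proposition.

\medskip\noindent\emph{Step 3. A projection onto the approximate kernel.}
Let $k$ be the largest integer in $\{0,\dots,m\}$ such that
\[
\max_{|z-z_0|\le\delta}\ms_k\ge e^{-L_k},
\]
and let $z_1$ be a point where this maximum is attained. From now on $\md$ denotes a minor of order $k$ with $|\md(z_1)|\ge e^{-L_k}$.

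Apply Lemma \ref{minmod} in the unit disc centered at $z_1$, with $s=2\delta$ and $\kappa=e^{-30L}$. Let $\Xi$ be the set of zeros of $\md$ in $|z-z_1|\le4\delta$. Their number satisfies $N\le2L^{-7/8}L_k\le L$. On the set
\[
\Omega=\{z:\ |z-z_0|\le\delta,\ \dist(z,\Xi)\ge e^{-30L}\}
\]
we have
\[
|\md|\ge\exp(-3L_k-31LN)\ge\exp(-65L^{1/8}L_k)=e^{-L_{k+1}/4}=:\eta .
\]
Note that $e^{-L_7/4}\le\eta\le\exp(-65L^{9/8})$. By the choice of $k$, we also have $\ms_{k+1}\le\eta^4$ on $\Omega$.

Where $\md\neq0$, define the holomorphic projection
\[
\mpp=\mathrm{Id}-S_1(S_2^*\mr S_1)^{-1}S_2^*\mr ,
\]
with $\mpp=\mathrm{Id}$ if $k=0$. We claim that
\begin{equation}\label{proj}
|Q-\mpp Q|\le\eta^{-1}\|\mr Q\|,\qquad\|\mr\mpp\|\le\eta^3\qquad\text{on }\Omega .
\end{equation}
The first bound holds because $S_2^*\mr S_1$ is a contraction, so that its inverse has norm at most $1/|\md|$. For the second, observe that $\mpp S_1=0$ and $S_2^*\mr\mpp=0$. Let $Q$ and $v$ be unit vectors orthogonal to the ranges of $S_1$ and $S_2$ respectively. By the Schur complement formula, $\md\cdot v^*\mr\mpp Q$ is the minor of order $k+1$ built with $(S_1,Q)$ and $(S_2,v)$. Hence $\|\mr\mpp\|\le\ms_{k+1}/|\md|\le\eta^3$.

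\medskip\noindent\emph{Step 4. The eigenvalues of $\mb\mpp$.}
Let $z\in\Omega$, and suppose that $\mb\mpp Q=\mu Q$ with $|Q|=1$ and $|\mu|\ge1$. By \eqref{rprop} and \eqref{proj},
\[
\|\mr Q\|\le\|\mr\mb\mpp Q\|\le e^{2L}\eta^3,\qquad|\mb Q-\mu Q|=|\mb(Q-\mpp Q)|\le e^{3L}\eta^2\le1 .
\]
Using the last inequality in \eqref{rprop} and $|\im z|\le1$, we obtain
\[
|\mu|\le2e^L,\qquad|\im z|\,|\mu|\le2/\delta .
\]
These two bounds are obvious if $|\mu|<1$. So the monic polynomial $\chi(z,w)=\det(w-\mb(z)\mpp(z))$ satisfies
\begin{equation}\label{chib}
|\chi(z,w)|\le(3e^L)^m,\qquad|\im z|^m|\chi(z,w)|\le(3/\delta)^m\qquad(z\in\Omega,\ |w|\le1/\delta).
\end{equation}

\medskip\noindent\emph{Step 5. Freezing the coefficients of $\chi$.}
Since $N\le L$, we can choose $s\in[\delta/2,\delta]$ such that the circle $|\xi-z_0|=s$ is at distance greater than $e^{-30L}$ from $\Xi$. Put
\[
\gamma(\xi)=\Big(1-\frac{(\xi-z_0)(\xi-\overline{z_0})}{s^2}\Big)^m .
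\]
On the circle, $|\gamma(\xi)|=(2|\im\xi|/s)^m$. Therefore $|\gamma\chi|\le(12/\delta^2)^m$ on the circle, by \eqref{chib}, and $|\gamma|\le(4/\delta)^m$ in the disc. As $\gamma(z_0)=1$, the function
\[
\chi_0(w)=\frac1{2\pi i}\oint_{|\xi-z_0|=s}\gamma(\xi)\chi(\xi,w)\,\frac{d\xi}{\xi-z_0}
\]
is a monic polynomial of degree $m$.

Let $|z-z_0|\le\delta^{20}$, $\dist(z,\Xi)\ge e^{-15L}$ and $|w|\le1/\delta$. Apply Cauchy's formula to $\gamma\chi(\cdot,w)$ at the point $z$, in the disc $|\xi-z_0|<s$ from which the closed discs of radius $e^{-30L}$ centered on $\Xi$ are removed. The inner boundary lies in $\Omega$ and has length at most $2\pi Le^{-30L}$. By \eqref{chib}, it contributes at most
\[
2Le^{-15L}(4/\delta)^m(3e^L)^m\le e^{-L}.
\]
The contribution of the outer circle differs from $\chi_0(w)$ by at most
\[
(12/\delta^2)^m\,\frac{|z-z_0|}{s-|z-z_0|}\le4\cdot12^6\,\delta^7 .
\]
Consequently
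\begin{equation}\label{freeze}
|\gamma(z)\chi(z,w)-\chi_0(w)|\le e^{-L}+4\cdot12^6\,\delta^7 .
\end{equation}

\medskip\noindent\emph{Step 6. Conclusion.}
Let $(z,w)$ be critical, with unit vector $Q$ and $|z-z_0|\le\delta^{20}$.

Suppose first that $\dist(z,\Xi)\ge e^{-15L}$. By \eqref{crit} and \eqref{proj},
\[
|(w-\mb\mpp)Q|\le2e^L\varepsilon/\eta,\qquad\|w-\mb\mpp\|\le3e^L/\eta .
\]
The modulus of a determinant is the product of the singular values, so
\[
|\gamma(z)\chi(z,w)|\le\Big(\frac{12e^L}{\delta\eta}\Big)^m\varepsilon\le\Big(\frac{12e^L}{\delta}\Big)^6e^{-L_7/2}\le e^{-L}.
\]
Together with \eqref{freeze}, this gives $|\chi_0(w)|\le\delta^6\le\delta^m$. Hence $w$ is within $\delta$ of a root of $\chi_0$.

Suppose now that $|z-\xi|<e^{-15L}$ for some $\xi\in\Xi$. Cauchy's estimates give $\|\mb(z)-\mb(\xi)\|\le e^{-14L}$. So
\[
|\det(w-\mb(\xi))|\le(2e^L)^{m-1}(\varepsilon+e^{-14L})\le\delta^m,
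\]
and $w$ is within $\delta$ of an eigenvalue of $\mb(\xi)$.

The roots of $\chi_0$ and the eigenvalues of the matrices $\mb(\xi)$, $\xi\in\Xi$, form a set of at most $m(L+1)$ points. This is the set required in Step 2. \qed

\begin{thebibliography}{99}

\bibitem{BT} M. Badra and T. Takahashi, \emph{Feedback stabilization of a fluid-rigid body interaction system}, Adv. Differential Equations \textbf{19} (2014), 1137--1184.

\bibitem{BG} M. Boulakia and S. Guerrero, \emph{Local null controllability of a fluid-solid interaction problem in dimension 3}, J. Eur. Math. Soc. \textbf{15} (2013), 825--856.

\bibitem{BO} M. Boulakia and A. Osses, \emph{Local null controllability of a two-dimensional fluid-structure interaction problem}, ESAIM Control Optim. Calc. Var. \textbf{14} (2008), 1--42.

\bibitem{CSL} F. W. Chaves-Silva and G. Lebeau, \emph{Spectral inequality and optimal cost of controllability for the Stokes system}, ESAIM Control Optim. Calc. Var. \textbf{22} (2016), 1137--1162.

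\bibitem{Court1} S. Court, \emph{Stabilization of a fluid-solid system, by the deformation of the self-propelled solid. Part I: The linearized system}, Evol. Equ. Control Theory \textbf{3} (2014); arXiv:1303.6832.

\bibitem{Court2} S. Court, \emph{Stabilization of a fluid-solid system, by the deformation of the self-propelled solid. Part II: The nonlinear system}, Evol. Equ. Control Theory \textbf{3} (2014); arXiv:1303.6834.

\bibitem{Djebour} I. A. Djebour, \emph{Local null controllability of a fluid-rigid body interaction problem with Navier slip boundary conditions}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), Paper No. 76.

\bibitem{Fattorini} H. O. Fattorini, \emph{Some remarks on complete controllability}, SIAM J. Control \textbf{4} (1966), 686--694.

\bibitem{HST1} T. Hishida, A. L. Silvestre and T. Takahashi, \emph{A boundary control problem for the steady self-propelled motion of a rigid body in a Navier--Stokes fluid}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{34} (2017), 1507--1541.

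\bibitem{HST2} T. Hishida, A. L. Silvestre and T. Takahashi, \emph{Optimal boundary control for steady motions of a self-propelled body in a Navier--Stokes liquid}, arXiv:2003.03991.

\bibitem{IT} O. Imanuvilov and T. Takahashi, \emph{Exact controllability of a fluid-rigid body system}, J. Math. Pures Appl. \textbf{87} (2007), 408--437.

\bibitem{KN} D. Kinderlehrer and L. Nirenberg, \emph{Regularity in free boundary problems}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{4} (1977), 373--391.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations \textbf{20} (1995), 335--356.

\bibitem{Miller} L. Miller, \emph{Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time}, J. Differential Equations \textbf{204} (2004), 202--226.

\bibitem{Morrey} C. B. Morrey, \emph{Multiple Integrals in the Calculus of Variations}, Springer, 1966.

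\bibitem{SSTT} J. San Mart\'in, J.-F. Scheid, T. Takahashi and M. Tucsnak, \emph{An initial and boundary value problem modeling of fish-like swimming}, Arch. Ration. Mech. Anal. \textbf{188} (2008), 429--455.

\bibitem{Takahashi} T. Takahashi, \emph{Analysis of strong solutions for the equations modeling the motion of a rigid-fluid system in a bounded domain}, Adv. Differential Equations \textbf{8} (2003), 1499--1532.

\bibitem{TW} S. Treil and B. D. Wick, \emph{The matrix-valued $H^p$ corona problem in the disk and polydisk}, J. Funct. Anal. \textbf{226} (2005), 138--172.

\bibitem{Urquiza} J. M. Urquiza, \emph{Rapid exponential feedback stabilization with unbounded control operators}, SIAM J. Control Optim. \textbf{43} (2005), 2233--2244.

\bibitem{Xiang} S. Xiang, \emph{Small-time local stabilization of the two-dimensional incompressible Navier--Stokes equations}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire \textbf{40} (2023), 1487--1511.

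\end{thebibliography}

\end{document}
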